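# The price of monotonizing an interpolator: Limits of subsampling and bagging in sparse Gaussian regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-agnostic risk monotonization fits a base procedure on subsamples, averages $M$ such fits, and tunes the subsample size. We ask how small the resulting risk can be when the base procedure interpolates. The setting is $s$-sparse linear regression with isotropic Gaussian features, Gaussian noise, bounded signal, $p\ge 2n$, and $s\log(p/s)$ at most a small multiple of $n$. Put $\Delta=n^2/(ps\log(p/s))$ and suppose $\Delta\ge1$. Interpolating all the data loses a factor of order $\Delta$ against the minimax rate. Among interpolators whose own excess risk is at most $(p/s)^{1/8}$, the best ensemble loses a factor of exact order $\Delta^{1/3}+(\Delta/M)^{1/2}$. Without that restriction the cube-root barrier can be broken: we construct interpolators whose ensembles attain the minimax rate. As $\Delta\to\infty$, with the subsample size fixed in advance, this is possible if and only if $\log M\gtrsim\sqrt\Delta\log(p/s)$.

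## 1 Motivation and summary of contributions

Patil, Kuchibhotla, Wei and Rinaldo [1] remove multiple descent from the risk profile of a prediction procedure by cross-validating the size of a subsample. Their leading examples are minimum-norm interpolators. They observe a further gain from averaging $M>1$ subsample fits and leave its size undetermined. For the minimum $\ell_2$-norm interpolator, the tuned infinite ensemble is now known to match optimally tuned ridge regression [2, 3]. For convex regularized estimators, ensemble risks solve fixed-point equations [4], and numerical solutions show that minimum $\ell_1$-norm ensembles can beat the tuned lasso. These findings suggest a general question: *with the best possible interpolator as the base procedure, can subsampling and averaging replace explicit regularization?*

We study this question in the sparse Gaussian model of Section 2, where the minimax excess risk has order $s\log(p/s)/n$ [5]. For $\Delta\ge1$, the smallest achievable ratio of worst-case excess risk to this rate is as follows.

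| Use of the best interpolator | Order of the ratio |
|---|---|
| One fit on all the data (essentially [6]) | $\Delta$ |
| One fit on a subsample | $\Delta^{1/2}$ |
| $M\le\infty$ fits, each of excess risk at most $(p/s)^{1/8}$ | $\Delta^{1/3}+(\Delta/M)^{1/2}$ |
| $M\ge(p/s)^2$ unrestricted fits | $1+\{H/\log^2(e+H)\}^{2/3}$ |

Here $H=\sqrt\Delta\log(p/s)/\log M$. Section 2 gives two general bounds. Section 3 establishes the cube-root barrier and, under proportional asymptotics, extends it to cross-validated subsample sizes. Section 4 determines the cost of breaking it. Proofs are in Sections S.1–S.5.

**Related work.** The price of a single interpolating fit, and the "hybrid" interpolators that pay only this price, are due to [6]. A single minimum $\ell_1$-norm fit is analyzed in [7, 8], and aggregation of interpolators without noise in [9]. The ensemble results [2–4] concern specified convex estimators, whereas we optimize over all interpolators.

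Our lower bounds use covariance penalties [10], a change-of-measure approach to the bias–variance trade-off [11], and a second-moment calculation as in [13]. Complex analysis is applied to a related trade-off in [12]. Our construction combines debiasing [14], approximation by functions that can be estimated without bias [15], and Stefanski's device of adding imaginary noise [16].

## 2 General bounds for subsample ensembles

Let $Y_i=X_i^\top\beta+\varepsilon_i$ for $1\le i\le n$, where $X_i\sim N(0,I_p)$ and $\varepsilon_i\sim N(0,1)$ are all independent. The squared prediction risk of a vector $b$ is $1+\|b-\beta\|^2$. Set
$$\Theta=\{\beta:\|\beta\|_0\le s,\ \|\beta\|\le1\},\qquad L=\log(p/s),\qquad \Delta=\frac{n^2}{sLp}.$$
Throughout, for a sufficiently small absolute constant $c_0$, we assume
$$p\ge2n,\qquad 1\le s\le n,\qquad sL\le c_0n. \tag{A}$$
Then $L\ge\log(1/c_0)$ is large and $\Delta\le e^{L-1}$. The constants $c$ and $C$, and those in $\lesssim$ and $\asymp$, are absolute.

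A *base procedure of size* $k\le n$ is a measurable map $\tilde\beta$ from $k$ ordered observations to $\mathbb R^p$, with finite second moment under each $\beta\in\Theta$. It may depend on $n,p,s,M$. Write $\mathbf X,\mathbf y,\boldsymbol\varepsilon$ for the features, responses and noise of its input. It *interpolates* if $\mathbf X\tilde\beta=\mathbf y$ almost surely. More generally, it *fits the noise* if
$$\mathrm{df}:=\mathbb E_\beta\langle\boldsymbol\varepsilon,\mathbf X(\tilde\beta-\beta)\rangle\ge k/2\quad\text{for all }\beta\in\Theta.$$

Interpolators have $\mathrm{df}=k$. The one-step adjustment in the full version of [1] adds a minimum $\ell_2$-norm fit to the residuals of $k'$ fresh observations. This changes $\mathrm{df}$ to $(1-k'/p)\,\mathrm{df}+k'$. An interpolator followed by any number of such steps therefore has $\mathrm{df}\ge k(1-k/p)\ge k/2$, where $k$ is the total size.

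The ensemble $\hat\beta_M$ averages $\tilde\beta$ over $M$ independent, uniformly random ordered subsamples of $k$ distinct observations. The ensemble $\hat\beta_\infty$ averages over all of them. Let $\mathcal E_M(\beta)=\mathbb E_\beta\|\hat\beta_M-\beta\|^2$. Conditioning on the data gives
$$\mathcal E_M=\mathcal E_1/M+(1-1/M)\,\mathcal E_\infty,\qquad \|\mathbb E_\beta\tilde\beta-\beta\|^2\le\mathcal E_\infty\le\mathcal E_1. \tag{1}$$

**Lemma 1.** *If $\tilde\beta$ fits the noise, then for every $\beta\in\Theta$,*
$$\mathcal E_M(\beta)\ge\frac14\max\Big\{\frac{k^2}{np},\frac{k}{Mp}\Big\}.$$

**Lemma 2.** *Fix any base procedure, $\beta^0\in\Theta$ and a coordinate $j$. Put $v^2=\mathbb E_{\beta^0}\tilde\beta_j^2$ and $w^2=\mathbb E_{\beta^0}\hat\beta_{M,j}^2$. The function $\mu(\theta)=\mathbb E_{\beta^0+\theta e_j}\tilde\beta_j$ extends holomorphically to $|z|<1/\sqrt2$, and*
$$|\mu(z)|\le\min\{ve^{k|z|^2},\ we^{n|z|^2}\}\qquad\text{for }|z|\le1/2.$$

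**Remarks:** (1) Lemma 1 rules out large subsamples, because fitted noise survives averaging. (2) Lemma 2 rules out small ones. A good ensemble must act like a threshold, with $\mu$ nearly zero at the origin and close to the identity elsewhere. Such a function grows quickly off the real axis, which forces $k$ or $v$ to be large.

## 3 Risk monotonization with base procedures of moderate risk

Define
$$\Psi_M=\frac{sL}{n}\Big\{1+\Delta^{1/3}+\Big(\frac\Delta M\Big)^{1/2}\Big\},\qquad k_M=\frac{n}{\max\{1,\Delta^{1/3},(\Delta/M)^{1/2}\}}.$$
Let $\pi_M$ be the uniform distribution on vectors with exactly $s$ nonzero entries, each equal to $\pm(L/(32k_M))^{1/2}$. These vectors lie in $\Theta$. A base procedure has *moderate risk* if $\sup_\Theta\mathcal E_1\le(p/s)^{1/8}$.

**Theorem 1.** *Assume (A) and let $1\le M\le\infty$. Every base procedure, of any size, that fits the noise and has moderate risk satisfies*
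$$\int\mathcal E_M\,d\pi_M\ge c\Psi_M.$$
*Conversely, some interpolator of size $\lfloor k_M\rfloor$ has moderate risk and satisfies $\sup_\Theta\mathcal E_M\le C\Psi_M$.*

**Remarks:** (1) The minimum $\ell_2$-norm interpolator has $\mathcal E_1\le3$ at every size, so its risk is moderate. (2) If a procedure is equivariant under signed permutations of the features, then $\mathcal E_M$ is constant on the support of $\pi_M$. For such procedures one signal is hard for all sizes at once, so oracle tuning of the size or of the number of adjustment steps cannot improve the order. (3) Taking $M$ larger than $1+\Delta^{1/3}$ does not improve the optimal order.

The procedure of [1] selects the size from the data. The next result covers every such selection, without equivariance.

**Theorem 2.** *Let $n\to\infty$ under (A), with $p/n\to\gamma<\infty$, $s/p\to\epsilon>0$ and $M\le\infty$ fixed. Draw $\beta\sim\pi_M$. For each $\xi$ in a set $\Xi$ with $|\Xi|\le n$, let $\hat\beta^\xi$ be the average of the fits of an interpolator of size $k_\xi$ on finitely many subsamples, at most $M$, chosen independently of $\beta$ and the data. With probability tending to one, every $\xi$ whose fits have average squared norm at most $(p/s)^{1/8}$ satisfies*
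$$\|\hat\beta^\xi-\beta\|^2\ge c\Psi_M.$$

**Remarks:** (1) For $M=1$ the norm condition can be dropped, since a fit that violates it has excess risk at least $1\ge\Psi_1$. (2) For fixed $\gamma$ and small $\epsilon$, the minimax rate has order $\epsilon\log(1/\epsilon)$. The rates $\Psi_1$ and $\Psi_\infty$ have the order of its $1/2$ and $2/3$ powers.

## 4 Risk monotonization with arbitrary base procedures

We now remove the restriction on the risk of a single fit. Define
$$\mathcal R(M)=\frac n{sL}\ \inf_{k\le n}\ \inf_{\tilde\beta}\ \sup_{\beta\in\Theta}\mathcal E_M(\beta),$$
where $\tilde\beta$ ranges over all interpolators of size $k$. By (1), $\mathcal R$ is non-increasing.

**Theorem 3.** *Assume (A).*

*(a) If $M\le(1+\Delta)^{1/3}(p/s)^{1/8}$, then*
$$\mathcal R(M)\asymp1+\Delta^{1/3}+(\Delta/M)^{1/2}.$$

*(b) If $(p/s)^2\le M\le\infty$, then*
$$\mathcal R(M)\asymp1+\Big\{\frac{H}{\log^2(e+H)}\Big\}^{2/3},\qquad H=\frac{L\sqrt\Delta}{\log M}.$$

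*Both statements remain true if the infimum is taken over all procedures that fit the noise.*

**Remarks:** (1) Between the two ranges, Theorem 1 and monotonicity determine $\mathcal R(M)$ as $1+\Delta^{1/3}$ up to a factor $C\log^{4/3}(e+\Delta)$. For large $\Delta$, the optimal risk thus falls, stays nearly flat, and falls again as $M$ grows.

(2) Along any sequence satisfying (A) with $\Delta\to\infty$, we have $\mathcal R(M)=O(1)$ if and only if $\log M\ge c'L\sqrt\Delta$ eventually, for some $c'>0$. When $p=\gamma n$ and $s=\epsilon p$, this threshold is $\gamma^{-1}\{\log(1/\epsilon)/\epsilon\}^{1/2}$.

(3) Part (b) shows that the moderate-risk condition cannot be removed from Theorem 1. For large $\Delta$, an ensemble of interpolators can attain the minimax rate only if its individual fits are, in the worst case, far worse than predicting zero.

## 5 Discussion

Theorem 3 leaves a logarithmic gap between its two ranges. It also concerns a subsample size fixed in advance; data-driven sizes are covered only by Theorem 2. The interpolator behind part (b) uses the sparsity level, the exact noise distribution and a best-subset pilot estimate. It shows that the lower bound is attained and is not intended for practical use. We do not treat correlated features or $p<2n$.

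## S.1 Proofs of the general bounds

**Proof of Lemma 1.** Let $W=\sum_{i\le n}\varepsilon_iX_i$, so that $\mathbb E\|W\|^2=np$. Terms outside a subsample are centered and independent of its fit. Hence $\mathbb E\langle W,\hat\beta_\infty-\beta\rangle=\mathrm{df}\ge k/2$, and Cauchy–Schwarz gives $\mathcal E_\infty\ge k^2/(4np)$. Summing over a single subsample instead gives $\mathcal E_1\ge k/(4p)$. Now apply (1). ∎

**Proof of Lemma 2.** Let $g$ be column $j$ of $\mathbf X$. Under $\beta^0$, put $\Lambda_z=\exp(z\langle g,\boldsymbol\varepsilon\rangle-z^2\|g\|^2/2)$. For real $z$ this is the likelihood ratio of $\beta^0+ze_j$ to $\beta^0$. For complex $z$ with $|z|<1/\sqrt2$,
$$\mathbb E|\Lambda_z|^2=\mathbb Ee^{|z|^2\|g\|^2}=(1-2|z|^2)^{-k/2},$$
which is at most $e^{2k|z|^2}$ when $|z|\le1/2$. Thus $\mu(z)=\mathbb E_{\beta^0}[\tilde\beta_j\Lambda_z]$ is holomorphic, and Cauchy–Schwarz gives the first bound. The same argument for $\hat\beta_M$, with $n$ observations, gives the second. The two extensions coincide because they agree on a real interval. ∎

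## S.2 Proofs of Theorem 1 and Theorem 3(a)

**Lemma 3.** *Let $k_0\ge sL$ and $a^2=L/(32k_0)$. Let $\pi$ be uniform on vectors with $s$ nonzero entries equal to $\pm a$. Any base procedure of size $k\le k_0$ with $V:=\sup_\Theta\mathcal E_1\le(p/k_0)e^{-L/8}$ satisfies*
$$\int\|\mathbb E_\beta\tilde\beta-\beta\|^2\,d\pi\ge\frac{sL}{128k_0}.$$

*Proof.* Draw $\beta\sim\pi$, choose $j$ uniformly from its support, and obtain $\beta^0$ by setting $\beta_j$ to zero. Given $\beta^0$, the index $j$ is uniform on the $p-s+1$ coordinates where $\beta^0$ vanishes. So $\mathbb Ev^2\le2V/p$ in Lemma 2, and
$$\int\langle\mathbb E_\beta\tilde\beta,\beta\rangle\,d\pi=s\,\mathbb E[\beta_j\mu(\beta_j)]\le sa\,e^{L/32}\sqrt{2V/p}\le sa^2/2,$$
because $L$ is large. Since $\|\beta\|^2=sa^2$, Cauchy–Schwarz shows that the average squared bias is at least $sa^2/4$. ∎

Regard $\hat\beta_\infty$ as a procedure of size $n$. If its worst-case risk is at most $sL/n$, Lemma 3 applies with $k_0=n$. This recovers the minimax lower bound: every ensemble satisfies
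$$\sup_\Theta\mathcal E_M\ge sL/(128n). \tag{2}$$

**Lower bound in Theorem 1.** From the definitions and (A),
$$\frac{\Psi_M}3\le\frac{sL}{k_M}\le\min\{\Psi_M,\sqrt{c_0}\},\qquad \frac p{k_M}\ge\Big(\frac{e^L}{L}\Big)^{1/3}\ge e^{L/4}. \tag{3}$$
Also, $k^2/(np)=(sL/n)\Delta(k/n)^2$ and $k/(Mp)=(sL/n)(\Delta/M)(k/n)$. Therefore
$$\max\Big\{\frac{k^2}{np},\frac k{Mp}\Big\}\ \begin{cases}\le sL/k_M,&k\le k_M,\\ \ge sL/k_M,&k_M<k\le n.\end{cases} \tag{4}$$
For $k>k_M$ use Lemma 1. For $k\le k_M$ use (1) and Lemma 3 with $k_0=k_M$, whose hypothesis follows from (3) and moderate risk. ∎

The upper bounds need two standard ingredients.

*The pilot.* Let $\check\beta$ minimize $\|\mathbf y-\mathbf Xb\|$ over $b\in\Theta$, using $k\ge CsL$ observations. Put $\delta=\beta-\check\beta$. Then
$$(\mathbb E\|\delta\|^q)^{1/q}\lesssim\sqrt{(sL+q)/k}\qquad(q\ge1). \tag{5}$$
Indeed, optimality gives $\|\mathbf X\delta\|\le2\max_{|S|=2s}\|P_S\boldsymbol\varepsilon\|$, where $P_S$ projects onto the span of the columns in $S$. By a union bound, the squared maximum is at most $C(sL+x)$ except with probability $e^{-x}$. The Gaussian restricted isometry property [17] gives $\|\mathbf Xb\|^2\ge k\|b\|^2/2$ for all $2s$-sparse $b$, except with probability $2e^{-ck}$. Since always $\|\delta\|\le2$, we obtain $\mathbb P(\|\delta\|^2>C(sL+x)/k)\le3e^{-x}$ for all $x\ge0$. This proves (5).

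*Completion to an interpolator* (as in [6]). For any estimator $T$, the vector $\tilde\beta=T+\mathbf X^+(\mathbf y-\mathbf XT)$ interpolates. With the orthogonal projection $\Pi=\mathbf X^+\mathbf X$,
$$\tilde\beta-\beta=(I_p-\Pi)(T-\beta)+\mathbf X^+\boldsymbol\varepsilon. \tag{6}$$
The $M$-ensemble of the last term has mean squared norm at most
$$4k/(Mp)+4k^2/(np). \tag{7}$$

To see this, note that $\mathbb E\|\mathbf X_J^+\boldsymbol\varepsilon_J\|^2=|J|/(p-|J|-1)\le4|J|/p$ for any set $J$ of observations. Take two independent subsamples with intersection $J$. Given the observations in $J$, their last terms are independent. Each has conditional mean $\mathbf X_J^+\boldsymbol\varepsilon_J$: this is its component in the row space of $\mathbf X_J$, and the orthogonal component is symmetric under reflection. Since $\mathbb E|J|=k^2/n$, (7) follows.

**Upper bound in Theorem 1.** Take $k=\lfloor k_M\rfloor$ and $T=\check\beta$. By (3)–(7), $\mathcal E_M\lesssim\Psi_M$ and $\mathcal E_1\le C\le(p/s)^{1/8}$. ∎

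**Proof of Theorem 3(a).** The upper bound is contained in Theorem 1. For the lower bound we may suppose $\sup_\Theta\mathcal E_M\le\Psi_M$. By (1) and the bound on $M$,
$$\sup_\Theta\mathcal E_1\le M\Psi_M\le3(p/s)^{1/8}(1+\Delta)^{2/3}\frac{sL}n\le3(c_0+c_0^{1/3})(p/s)^{1/8}.$$
So the procedure has moderate risk, and Theorem 1 applies. ∎

## S.3 Proof of Theorem 2

Put $V=(p/s)^{1/8}$, which stays bounded. Fix $\xi$, write $k=k_\xi$, and condition on its subsamples $I$. We bound the probability of failure by $e^{-c'\sqrt n}$ for large $n$, uniformly in $\xi$, so that a union bound finishes the proof. In this section $c'>0$ may depend on $\gamma$ and $\epsilon$.

**Case $k>k_M$.** Let $t_i$ be the fraction of the subsamples that contain $i$. Then $\sum_it_i=k$, and each nonzero $t_i$ lies in $[1/M,1]$. By (4),
$$\sum_it_i^2\ge\max\{k^2/n,\ k/M\}\ge psL/k_M\ge c'n.$$
Put $Q=\sum_it_i^2\varepsilon_i^2$ and $W=\sum_it_i\varepsilon_iX_i$, so that $W/\sqrt Q\sim N(0,I_p)$. Chi-square tail bounds give $Q\ge\frac12\sum_it_i^2$ and $\|W\|^2\le2pQ$, except with probability $e^{-c'n}$.

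Let $h_I$ be the error of the fit on $I$. By interpolation,
$$\langle W,h_I\rangle=\sum_{i\in I}t_i\varepsilon_i^2+\sqrt Q\,\|h_I\|Z_I.$$
Given $\beta$, all the noise and the features in $I$, the variable $Z_I$ is centered Gaussian with variance at most one. Jensen's inequality gives $\mathbb E\exp(\operatorname{avg}_IZ_I^2/4)\le\sqrt2$. Hence $\operatorname{avg}_IZ_I^2\le\sqrt n$ except with probability $\sqrt2e^{-\sqrt n/4}$.

Averaging over $I$ and using the norm condition,
$$\langle W,\hat\beta^\xi-\beta\rangle\ge Q-\sqrt Q(\sqrt V+1)n^{1/4}\ge Q/2.$$
Therefore $\|\hat\beta^\xi-\beta\|^2\ge Q/(8p)\gtrsim\Psi_M$.

**Case $k\le k_M$.** Put $a^2=L/(32k_M)$, $\rho=sa^2=\|\beta\|^2$ and $\tau=\rho/(4\sqrt V)$. We claim that any vector $u$ with $\|u\|\le1$ computed from $k$ observations satisfies
$$\mathbb P(\langle u,\beta\rangle\ge\tau)\le e^{-c'n}. \tag{8}$$
Granting this, apply it to the direction of each fit. By Markov's inequality, the fraction of directions with $\langle u,\beta\rangle\ge\tau$ is at most $e^{-c'n/2}$, except with probability $e^{-c'n/2}$. The norm condition and Cauchy–Schwarz then give $\langle\hat\beta^\xi,\beta\rangle\le\sqrt V\tau+o(1)\le\rho/2$. So $\|\hat\beta^\xi-\beta\|^2\ge\rho/4\gtrsim\Psi_M$.

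To prove (8), let $\beta'$ be a conditionally independent draw from the posterior given the $k$ observations. Let $F=\{\langle\beta,\beta'\rangle>\tau^2/2\}$, and let $\alpha$ be the posterior probability of the event in (8). Writing the squared norm below as an expectation over $(\beta,\beta')$ gives
$$\alpha^2\tau^2\le\big\|\mathbb E[\beta\,\mathbf 1\{\langle u,\beta\rangle\ge\tau\}\mid\text{data}]\big\|^2\le\alpha^2\tau^2/2+\rho\,\mathbb P(F\mid\text{data}).$$
It thus suffices to show that $\mathbb P(F)\le e^{-c'n}$.

Let $\Lambda_\beta$ be the density of the observations relative to the law $P_0$ under which the responses are $N(0,1+\rho)$ and independent of the features. Put $\Lambda=\int\Lambda_\beta\,d\pi_M$. A Gaussian integral gives
$$\mathbb E_0\Lambda_\beta\Lambda_{\beta'}=\Big(1-\frac{\langle\beta,\beta'\rangle}{1+\rho}\Big)^{-k}\le e^{2ka^2N}\le e^{LN/16},$$
where $N$ is the size of the intersection of the two supports.

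On $F$ we have $N>N_0:=s\rho/(32V)\ge c'n$. Under $\pi_M\otimes\pi_M$ and for $j>N_0$, the event $N=j$ has probability at most
$$\Big(\frac{es^2}{jp}\Big)^j\le\Big(\frac{32eV}{pa^2}\Big)^j\le2^{-j}e^{-Lj/16},$$
by (3). The triple $(\beta,\beta',\text{data})$ has density $\Lambda_\beta\Lambda_{\beta'}/\Lambda$ relative to $\pi_M\otimes\pi_M\otimes P_0$, and $\mathbb P(\Lambda\le t)\le t$. Hence $\mathbb P(F)\le t+t^{-1}2^{1-N_0}$. Take $t=2^{-N_0/2}$. ∎

## S.4 Proof of the lower bound in Theorem 3(b)

Let $f(r)=r^{3/2}\log^2(er)$, and let $r_M$ be the least $r\ge1$ with $f(r)\ge H$. Then
$$r_M\asymp1+\{H/\log^2(e+H)\}^{2/3},\qquad r_M\le\max\{1,\Delta^{1/3}\},$$
where the second bound uses $H\le\sqrt\Delta/2$.

Fix a procedure that fits the noise, and put $r=\max\{1,\ (n/(sL))\sup_\Theta\mathcal E_M\}$. By (2), it suffices to prove $r\gtrsim r_M$. We may assume $M<\infty$ and $r<\Delta^{1/3}$. Since $f(tr)\ge t^{3/2}f(r)$ for $t\ge1$, it is enough to derive a contradiction from $f(r)\le\eta H$, for a small absolute constant $\eta$.

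**Step 1: scales.** For an absolute constant $K$ fixed in Step 3, put
$$\lambda^2=\frac{rL}n,\quad k_0=\sqrt{rsLp},\quad m=\frac L{\log(er)},\quad A^2=\frac{\log M}{k_0},\quad a=K\lambda.$$
Then $\sup_\Theta\mathcal E_M\le s\lambda^2\le c_0^{2/3}$, and Lemma 1 gives $k\le2k_0$. Because $k_0\lambda^2=Lr^{3/2}/\sqrt\Delta$, the assumption $f(r)\le\eta H$ reads $k_0\lambda^2\log M\le\eta m^2$. It follows that
$$sA^2\le\eta,\qquad \frac{\lambda\log M}{A}\le\sqrt\eta\,m,\qquad \frac2{\sqrt\eta}\le\frac A\lambda\le M. \tag{9}$$
The last inequality uses $(A/\lambda)^2\le\sqrt\Delta\log M$. For small $\eta$ we have $16a\le A\le1/2$.

**Step 2: reduction to one coordinate.** Let $\nu$ be the probability distribution on $[-A,A]$ with density proportional to $(a^2+\theta^2)^{-1}$. Draw $\beta$ with a uniformly random support of size $s$ and independent entries from $\nu$. By (9), $\beta\in\Theta$.

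Choose $j$ and $\beta^0$ as in Lemma 3. Take $\mu,v,w$ from Lemma 2, and put $b(z)=\mu(z)-z$. Since $\beta_j$ is independent of $(\beta^0,j)$, (1) gives
$$\mathbb E\!\int b^2d\nu\le\lambda^2,\qquad \mathbb Ew^2\le2\lambda^2e^{-L},\qquad \mathbb Ev^2\le2M\lambda^2e^{-L}.$$
By Markov's inequality we can fix $(\beta^0,j)$ such that
$$\int b^2d\nu\le4\lambda^2,\qquad w\le3\lambda e^{-L/2},\qquad v\le\lambda\sqrt M. \tag{10}$$
For $|z|\le A$, Lemma 2 and (9) give $|b(z)|\le\lambda M^{5/2}+A\le\lambda M^3$.

**Step 3: the bias off the real axis.** Let $|z|=8a$ and $y=\operatorname{Im}z>0$. In the upper half-disc of radius $A$, the harmonic measure of the arc seen from $z$ is
$$\frac2\pi\arctan\frac{2Ay}{A^2-|z|^2}\le\frac{16a}A.$$
The harmonic measure on the diameter is dominated by the half-plane Poisson kernel $P_z(\theta)=y/(\pi|\theta-z|^2)$. We have
$$a^2+\theta^2\le129a^2+2|\theta-z|^2\le257(a/y)^2|\theta-z|^2.$$
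So on $[-A,A]$, the kernel $P_z$ is at most $257a/y$ times the density of $\nu$.

Put $\kappa=48a\log M/A$. Subharmonicity of $\log^+|b/\lambda|$, Jensen's inequality and (10) yield
$$\log^+\Big|\frac{b(z)}\lambda\Big|\le\kappa+\int_{-A}^A\log^+\Big|\frac b\lambda\Big|\,P_z\,d\theta\le\kappa+\frac12\log\Big(1+\frac{1028a}y\Big).$$
The lower half-plane is symmetric.

Write $[g]_\varrho$ for the mean of $|g|$ over the circle $|z|=\varrho$. Since $|\sin t|^{-1/2}$ is integrable, $[b]_{8a}\le C_1\lambda e^\kappa$ for an absolute constant $C_1$ that does not depend on $K$. Fix $K=\max\{13,C_1\}$. Then
$$[b]_{8a}\le ae^\kappa,\qquad[\mu]_{8a}\le9ae^\kappa. \tag{11}$$

**Step 4: comparison of three circles.** Cauchy's estimate on $|z|=n^{-1/2}$ and Lemma 2 give $|\mu'(0)|\le ew\sqrt n$. This is at most $1/2$, because $nw^2\le9s\lambda^2\le9c_0^{2/3}$. Thus $1/2\le|b'(0)|\le[b]_{8a}/(8a)$, and (11) forces $\kappa\ge1$.

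Since $\nu([a,2a])\ge1/10$, (10) provides $\theta\in[a,2a]$ with $|b(\theta)|\le\sqrt{40}\,\lambda\le a/2$. Hence $|\mu(\theta)|\ge a/2$, and Cauchy's formula gives $[\mu]_{4a}\ge a/4$.

At the radius $\varrho_0=\frac12\sqrt{L/n}$, Lemma 2 and (10) give $[\mu]_{\varrho_0}\le(a/4)e^{-L/4}$.

By Hardy's convexity theorem, $\log[\mu]_\varrho$ is convex in $\log\varrho$. Comparing slopes on $[\varrho_0,4a]$ and $[4a,8a]$,
$$\frac{L/4}{\log(8K\sqrt r)}\le\frac{\kappa+\log36}{\log2}.$$
As $\kappa\ge1$, this gives $m\le C\kappa$. But (9) gives $\kappa\le48K\sqrt\eta\,m$, a contradiction for small $\eta$. ∎

## S.5 Proof of the upper bound in Theorem 3(b)

If $\Delta<64$, Theorem 1 suffices. Otherwise put $r=r_M$, so that $r\le\Delta^{1/3}\le\Delta/16$. For a new, large absolute constant $K\ge32$, set
$$l=\lceil\sqrt{rsLp}\,\rceil,\quad k=2l,\quad\lambda=K\sqrt{rL/n},\quad m=\Big\lceil\frac L{\log(er)}\Big\rceil,\quad\Omega=\frac{4m}\lambda.$$
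These choices give
$$k\le n,\qquad l\ge sL/\sqrt{c_0},\qquad l^2\ge2Ln,\qquad m\le\frac{2L}{\log(er)},\qquad4\Omega\le\frac l{\sqrt2}.$$
We construct an interpolator of size $k$ with $\sup_\Theta\mathcal E_M\lesssim s\lambda^2$.

**Step 1: an entire thresholding function.** Let $S(z)=\sin z/z$, and define
$$B(x)=\sum_{i=m}^{2m-1}\binom{2m-1}ix^i(1-x)^{2m-1-i},\qquad\phi(z)=z\,B\big(1-S(z/\lambda)^2\big).$$
For all complex $z$,
$$|\phi(z)-z|\le2\lambda e^{\Omega|\operatorname{Im}z|},\qquad|\phi(z)|\le\lambda(2|z|/\lambda)^{2m+1}e^{\Omega|\operatorname{Im}z|}. \tag{12}$$

To check this, scale to $\lambda=1$. Since $B(x)+B(1-x)=1$, we have $z-\phi(z)=zB(S(z)^2)$. Markov's inequality for the binomial law gives $B(x)\le2x$ on $[0,1]$, so this function is bounded by $2$ on the real line. It has exponential type at most $4m$, and the Phragmén–Lindelöf theorem gives the first bound.

For the second, write $S(z)^2=\mathbb E\cos(Uz)$, where $U$ is the sum of two independent uniform variables on $[-1,1]$. Then $|1-S(z)^2|\le|z|^2e^{2|\operatorname{Im}z|}/3$, and both $|S(z)^2|$ and $|1-S(z)^2|$ are at most $2e^{2|\operatorname{Im}z|}$. Each term of $B(1-S^2)$ has $m$ factors $1-S^2$ and $m-1$ further factors. The binomial coefficients sum to $4^{m-1}$. Multiplying these bounds proves (12).

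Let $Z,Z'$ be independent standard normal variables. We also use the following fact:
$$\mathbb E\,\phi(x+\alpha Z+\mathrm i\alpha'Z')\ \text{ depends on the real numbers }\alpha,\alpha'\text{ only through }\alpha^2-\alpha'^2. \tag{13}$$
Indeed, $\alpha Z+\mathrm i\alpha'Z'$ has moment generating function $e^{t^2(\alpha^2-\alpha'^2)/2}$. The power series of $\phi$ can be integrated termwise because $\phi$ has exponential type.

**Step 2: the interpolator.** Compute the pilot $\check\beta$ from the first $l$ observations. Let $(\mathbf X_2,\mathbf y_2)$ be the other $l$, with columns $g_j$ and noise $\boldsymbol\varepsilon_2$. Define
$$z=\check\beta+\mathbf X_2^\top(\mathbf y_2-\mathbf X_2\check\beta)/l,\qquad T_j=\mathbb E_{Z,Z'}\,\phi\Big(z_j+\sqrt{8/n}\,Z+\mathrm i\frac{\|g_j\|}lZ'\Big).$$
The vector $T$ is real. Complete it to an interpolator of all $k$ observations as in (6). By (7), the last term of (6) contributes $O(s\lambda^2)$ to $\mathcal E_M$. It remains to bound the ensemble of $d_I=(I_p-\Pi_I)(T_I-\beta)$, where $I$ denotes the subsample.

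With $\delta=\beta-\check\beta$, we have
$$z_j=\beta_j+u_j+\langle g_j,\boldsymbol\varepsilon_2\rangle/l,\qquad u=(\mathbf X_2^\top\mathbf X_2/l-I_p)\delta.$$
Given $\delta$, each $u_j$ is an average of $l$ independent centered variables with sub-exponential norm $O(\|\delta\|)$. Bernstein's inequality [17] and (5) give, for $1\le q\le32L$,
$$\|u_j\|_{L^q}\lesssim\sqrt{q/l}\,\sqrt{sL/l}\le\sqrt{q/n}. \tag{14}$$

**Step 3: the risk of one fit.** By (12),
$$|T_j-\beta_j|\le|z_j-\beta_j|+4\lambda\exp\{\Omega^2\|g_j\|^2/(2l^2)\}.$$
Using $\mathbb E(z_j-\beta_j)^2\lesssim1/l\le\lambda^2\Omega^2/l$ and the chi-square moment generating function,
$$\mathbb E\|d_I\|^2\lesssim p\lambda^2e^{2\Omega^2/l}.$$
Since $f(r)\ge H$,
$$\frac{2\Omega^2}l\le\frac{128L\sqrt\Delta}{K^2f(r)}\le\frac12\log M.$$
Together with $p/s\le\sqrt M$, this gives
$$\mathbb E\|d_I\|^2/M\lesssim s\lambda^2. \tag{15}$$

**Step 4: the inner product of two fits.** Let $I,I'$ be independent subsamples. Let $J$ be the set of indices in the second half of $I$ that also lie in $I'$. Let $\mathcal G$ be generated by $I$, $I'$, all the features, and all noise variables except those in the second half of $I$ that lie outside $J$.

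Given $I$, $I'$ and the shared observations, $d_I$ and $d_{I'}$ are independent. That conditioning is coarser than $\mathcal G$, and $\Pi_I$ is $\mathcal G$-measurable. Cauchy–Schwarz, symmetry and Jensen's inequality therefore give
$$\mathbb E\langle d_I,d_{I'}\rangle\le\mathbb E\big\|\mathbb E[d_I\mid\mathcal G]\big\|^2\le\mathbb E\big\|\mathbb E[T_I\mid\mathcal G]-\beta\big\|^2. \tag{16}$$

Put $V_j=\|g_{j,J}\|^2/l^2$. Given $\mathcal G$, the variable $z_j$ is Gaussian with variance $\|g_j\|^2/l^2-V_j$. By (13), this real noise cancels against the imaginary noise in $T_j$, and
$$\mathbb E[T_j\mid\mathcal G]=\mathbb E_Z\,\phi(\beta_j+\zeta_j),\qquad\zeta_j=u_j+\frac{\langle g_{j,J},\boldsymbol\varepsilon_J\rangle}l+\sqrt{8/n-V_j}\;Z.$$
The square root is imaginary when $V_j>8/n$.

The size $|J|$ is hypergeometric with mean $2l^2/n$. Its moment generating function is at most that of the corresponding binomial variable [18]. For $t=l^2/4$ this gives
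$$\mathbb Ee^{tV_j}=\mathbb E\,2^{|J|/2}\le\exp\{(\sqrt2-1)\,2l^2/n\}\le e^{8t/n}.$$
Thus $D_j=(V_j-8/n)_+$ satisfies $\mathbb Ee^{l^2D_j/4}\le2$, and hence $\mathbb E\exp(l\sqrt{D_j}\,|Z|/\sqrt2)\le4$.

Now $|\operatorname{Im}\zeta_j|=\sqrt{D_j}\,|Z|$, and the middle term of $\zeta_j$ has the law of $\sqrt{V_j}\,Z$. With (14) and $l^2\ge2Ln$, we obtain for $1\le q\le32L$
$$\mathbb Ee^{4\Omega|\operatorname{Im}\zeta_j|}\le4,\qquad\|\zeta_j\|_{L^q}\lesssim\sqrt{q/n}+q/l\lesssim\sqrt{q/n}. \tag{17}$$
These constants do not depend on $K$.

If $\beta_j\ne0$, the first bound in (12) and (17) give $\mathbb E|\phi(\beta_j+\zeta_j)-\beta_j|^2\lesssim\lambda^2$.

If $\beta_j=0$, use the second bound in (12), Cauchy–Schwarz, and (17) with $q=8m+4$. For $K$ large enough,
$$\mathbb E|\phi(\zeta_j)|^2\le2\lambda^2\Big(\frac{Cm}{n\lambda^2}\Big)^{2m+1}\le2\lambda^2(er)^{-m}\le2\lambda^2s/p.$$

Summing over $j$ shows that (16) is $O(s\lambda^2)$. With (15), this proves $\sup_\Theta\mathcal E_M\lesssim s\lambda^2\asymp r_M\,sL/n$. ∎
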